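# How Far Bayesian Prediction Can Fall Behind MDL in Regular Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian prediction and prediction by minimum description length (MDL) agree exactly only for special exponential families. We ask how much of the agreement survives in an arbitrary full $d$-dimensional exponential family with open parameter space, when the prior on the family may be chosen freely. For sequences of length $n<\lceil d/2\rceil$ we construct families with arbitrarily large minimax regret in which every prior has at least $\lceil d/2\rceil/n$ times that regret, less a constant. For prediction of $k<\lfloor d/2\rfloor$ symbols we construct families in which conditional MDL is defined after $m$ observations, while after fewer than $\lfloor d/2\rfloor m/k$ observations every prior has infinite regret and Jeffreys' posterior is improper. Upper bounds show that both factors are optimal. The best prior stays within an additive constant of MDL, uniformly over these families and all sequence lengths, if and only if $d\le2$.

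## I. Introduction

We consider the task of assigning a density to $k$ future symbols $y^k$ after $m\ge0$ symbols $x^m$ have been seen. The reference class is an iid natural exponential family
$$p_\theta(x)=\exp(\theta\cdot x-A(\theta)),\qquad A(\theta)=\ln Z(\theta)=\ln\int e^{\theta\cdot x}\,d\lambda(x),$$
where the measure $\lambda$ on $\mathbb R^d$ is not concentrated on a hyperplane. The parameter space is always the full set $\Theta=\{A<\infty\}$, assumed non-empty. The family is *regular* if $\Theta$ is open. Data lie in the support $\mathcal X$ of $\lambda$, and $\mathcal C$ denotes the closed convex hull of $\mathcal X$.

The convex conjugate of $A$ is $A^*(x)=\sup_\theta\ln p_\theta(x)$. Where it is finite we put
$$D(x,\theta)=A^*(x)-\ln p_\theta(x)\ge0 .$$
In a regular family every $x$ in the interior of $\mathcal C$ has a maximum likelihood estimate $\hat\theta(x)\in\Theta$, at which $D(x,\cdot)$ vanishes [1, Ch. 9].

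The *regret* of a predictive density $q$ is the least $r\le\infty$ such that
$$q(y^k)\ge e^{-r}\sup_\theta p_\theta(x^my^k)\quad\text{for all }y^k\in\mathcal X^k .$$
The minimax regret is
$$R_k(x^m)=\ln\int\sup_\theta p_\theta(x^my^k)\,d\lambda^k(y^k).$$
When it is finite, the *conditional normalized maximum likelihood* predictor (CNML) is defined and attains it [2], [3].

A Bayesian predictor has the form $q(y^k)=\int p_\theta(y^k)\,dW(\theta)$, where the posterior $W$ is a probability measure on $\Theta$. Let $B_k(x^m)$ be the infimum of the regret over all such $W$. Then $B_k(x^m)\ge R_k(x^m)$. A lower bound on $B_k(x^m)$ applies to every prior on $\Theta$, even one that is improper or depends on the horizon. For $m=0$ and $k=n$ we write $R_n$ and $B_n$.

Harremoës [4, Thm. 4] showed that a single prior reproduces CNML at all horizons precisely when the conjugated family, with cumulant generating function $A^*$, has an exact renormalized saddle point approximation. In dimension one this leaves the three families found by Bartlett et al. [5]. He also observed that CNML and Jeffreys' posterior might become defined at different values of $m$ [4, Rem. 3]. This suggests two questions about extending his theorem to all regular families.

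- Is there always a prior whose regret is close to that of MDL?
- Is there always a prior that achieves finite regret at about the time when CNML becomes defined?

Several earlier results bear on these questions. Takeuchi and Barron [6] proved that variants of Jeffreys' prior are asymptotically minimax for a fixed exponential family when the estimate is confined to a compact set. Barron, Roos and Watanabe [7] represented normalized maximum likelihood at finite horizons as a mixture with possibly negative weights. Grünwald and Harremoës [8] found a non-regular one-dimensional family with finite minimax regret and infinite Jeffreys integral, which is a failure of one particular prior. Ryabko [9] constructed a class of processes for which every prior is suboptimal, in a setting without parametric assumptions.

We show that both questions have negative answers in regular exponential families, and we find the exact factors that can be lost. They are $\max\{1,\lceil d/2\rceil/n\}$ for the regret and $\max\{1,\lfloor d/2\rfloor/k\}$ for the number of initial observations. The two numerators are the exponents in McMullen's upper bound theorem [10] for polytopes of dimension $d+1$ and $d$. Section II states the theorems and proves the upper bounds. The remaining sections contain the examples.

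## II. Main results

In this section the family is regular, and $C_d$ denotes constants that depend only on $d$. The first lemma says that a prior has small regret if it puts mass near every maximum likelihood estimate.

**Lemma 1.** *Let $\pi$ be a measure on $\Theta$ such that*
$$\pi\{\theta: D(x,\theta)\le\Delta\}\ge\tfrac14\quad\text{for all }x\in\operatorname{int}\mathcal C.\tag{1}$$
*If $M=\int p_\theta(x^m)\,d\pi$ is finite, then for every $k\ge1$ the Bayesian predictor with prior $\pi$ has regret at most $\ln(4M)+(m+k)\Delta$.*

*Proof.* Put $n=m+k$ and $G(y)=\int p_\theta(x^m)p_\theta(y)^k\,d\pi(\theta)$. The predictor assigns density $G(y)/M$ to a sequence with average $y$. If $y\in\operatorname{int}\mathcal C$, then the average $x$ of all $n$ symbols is also interior, and $p_\theta(x^m)p_\theta(y)^k=e^{nA^*(x)-nD(x,\theta)}$. Thus (1) gives
$$G(y)\ge\tfrac14e^{-n\Delta}\,p_{\theta}(x^m)p_{\theta}(y)^k\quad\text{for every }\theta\in\Theta .$$
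The function $G$ is convex, and $G(y)\le Me^{kA^*(y)}<\infty$ on $\operatorname{int}\mathcal C$. Its value at a boundary point is therefore at least its upper limit along a segment from the interior. The right side is continuous in $y$, so the inequality holds on all of $\mathcal C$. ∎

Our priors will be built from the vertices of a random polyhedron. Let $\mu$ be the product of $\lambda$ and Lebesgue measure on $(0,\infty)$. For $\xi=(\theta,c)\in\mathbb R^{d+1}$ put $\ell_x(\xi)=\theta\cdot x-c$. A point $z=(x,q)$ determines the half-space
$$H_z=\{\xi:\ell_x(\xi)\le\ln q\}.$$
The half-spaces that exclude $\xi$ have total mass
$$v(\xi)=\mu\{z:\xi\notin H_z\}=e^{A(\theta)-c},$$
which is finite exactly when $\theta\in\Theta$. In that case
$$\ell_x(\xi)=\ln p_\theta(x)+\ln v(\xi).\tag{2}$$

Let $\Pi$ be a Poisson process with intensity $\mu$. Let $F$ be either $\mathbb R^{d+1}$ or a fixed hyperplane in $\mathbb R^{d+1}$, and put
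$$P=F\cap\bigcap_{z\in\Pi}H_z,\qquad \kappa=2(d+2).$$
We use the Mecke equation $E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int Ef(z,\Pi)\,d\mu(z)$ for $f\ge0$. It implies that the expected number of $s$-tuples of distinct points of $\Pi$ in a set $U$ is $\mu^s(U)$ [11, Ch. 4].

The same process underlies the Poisson functional representation of Li and El Gamal [12]. The next proof adapts the sampling argument for linear programs of Clarkson [13] and of Gärtner and Welzl [14].

**Lemma 2.** *Let $x\in\operatorname{int}\mathcal C$, and let $\xi_0=(\hat\theta(x),c_0)\in F$ satisfy $v(\xi_0)\le1/4$. With probability at least $1/4$ the set $P$ has an extreme point $\xi=(\theta,c)$ with*
$$v(\xi_0)\le v(\xi)\le\kappa\quad\text{and}\quad D(x,\theta)\le\ln\frac{\kappa}{v(\xi_0)} .$$

*Proof.* Order $\mathbb R^{d+1}$ lexicographically by $(\ell_x(\xi),\theta_1,\dots,\theta_d)$. Almost surely every open set that meets $\mathcal X$ contains the first components of infinitely many points of $\Pi$. So there are finitely many points $(x_i,q_i)\in\Pi$ with $x$ interior to the convex hull of the $x_i$. Their constraints read $\ell_x(\xi)\le\ln q_i-\theta\cdot(x_i-x)$, and hence the sets $P\cap\{\ell_x\ge s\}$ are compact. If $P$ is non-empty it therefore has a greatest element $\xi(\Pi)$, which is an extreme point. The same holds after any one point is deleted from $\Pi$.

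Call $z\in\Pi$ *essential* if $\xi(\Pi\setminus\{z\})$ exists and lies outside $H_z$. Suppose there were $d+3$ essential points $z_i$, and put $\xi_i=\xi(\Pi\setminus\{z_i\})$. By Radon's theorem the $\xi_i$ split into two groups whose convex hulls share a point $\xi'$. Every constraint is satisfied by all members of at least one group, so $\xi'\in P$. Thus $\xi(\Pi)$ exists. Each $\xi_i$ is strictly greater than $\xi(\Pi)$, and then so is the convex combination $\xi'$. This is a contradiction.

There are thus at most $d+2$ essential points, and the Mecke equation gives
$$E\big[v(\xi(\Pi));\,P\ne\emptyset\big]\le d+2 .$$
The event that $P\neq\emptyset$ and $v(\xi(\Pi))>\kappa$ has probability at most $1/2$. The event $\xi_0\in P$ has probability $e^{-v(\xi_0)}\ge3/4$. So with probability at least $1/4$ the point $\xi=\xi(\Pi)$ exists and satisfies $v(\xi)\le\kappa$ and $\ell_x(\xi)\ge\ell_x(\xi_0)$. By (2) the last inequality means
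$$0\le D(x,\theta)\le\ln v(\xi)-\ln v(\xi_0).\qquad∎$$

For a non-empty set $K\subseteq\Theta$ write
$$S_k(K)=\int\sup_{\theta\in K}p_\theta(y^k)\,d\lambda^k(y^k).$$
These integrals satisfy $1\le S_1(K)\le\dots\le S_k(K)\le S_1(K)^k$.

**Lemma 3.** *Let $j=\lfloor(\dim F)/2\rfloor$ and $\rho=\max\{1,j/k\}$, and assume that $S=S_k(K)$ is finite. The expected number of extreme points $\xi=(\theta,c)$ of $P$ with $\theta\in K$ and $v(\xi)\le\kappa$ is at most*
$$C_d\,S^{\rho}(1+\ln S)^{j-\rho}.$$

*Proof.* If $j=0$ there are at most two extreme points, and the bound holds because $S\ge1+\ln S$. Assume $j\ge1$.

We first describe $P$ locally. Since $\Theta$ is open, every point of $\Theta\times\mathbb R$ is interior to a simplex with rational vertices in $\Theta\times\mathbb R$. A half-space that does not contain the simplex excludes one of its vertices, so such half-spaces have finite mass. Almost surely, therefore, only finitely many constraints matter near each point of $\Theta\times\mathbb R$.

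If the restrictions of $\ell_{x_1},\dots,\ell_{x_s}$ to $F$ have linearly dependent linear parts, then the equations $\ell_{x_i}(\xi)=\ln q_i$ are solvable in $F$ only for a null set of $(q_1,\dots,q_s)$. So almost surely the constraints that are tight at any one point of $F$ are linearly independent. Near each extreme point being counted, $P$ is thus a simplicial cone with $\dim F$ tight constraints and $\dim F$ edges. There are only countably many such points.

Next we use Seidel's charging argument [15]. Choose a linear function $f$ that is non-constant on all these edges. At each extreme point $\xi$ there are $\dim F-j$ edges along which $f$ changes with the same sign. They span the face of the cone on which a certain set $J$ of $j$ constraints is tight. Hence $\xi$ is the unique maximum or the unique minimum of $f$ on the convex set $P\cap\bigcap_{z\in J}\partial H_z$. Each set $J$ arises from at most two extreme points.

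By (2), every $(x,q)\in J$ satisfies $q=v(\xi)p_\theta(x)<2\kappa p_\theta(x)$. Define the open sets
$$U_s=\{(x_i,q_i)_{i\le s}:\text{ some }\theta\in K\text{ has }q_i<p_\theta(x_i)\text{ for all }i\}.$$
After rescaling the $q_i$, the expected number of extreme points is seen to be at most $2(2\kappa)^j\mu^j(U_j)$.

Deleting any one of the $s$ components maps $U_s$ into $U_{s-1}$. The Loomis–Whitney inequality for product measures [16] then gives $\mu^s(U_s)^{s-1}\le\mu^{s-1}(U_{s-1})^s$. With $h=\min\{j,k\}$ we obtain
$$\mu^j(U_j)\le\mu^h(U_h)^{j/h}=\mu^h(U_h)^\rho .$$

It remains to bound $\mu^h(U_h)$. Fix $x_1,\dots,x_h$, and put $a_i=\sup_Kp_\theta(x_i)$ and $b=\sup_K\prod_ip_\theta(x_i)$. On the corresponding section of $U_h$ we have $q_i\le a_i$ and $\prod_iq_i\le b$. For $0<\varepsilon\le1$ this implies $q_1\le a_1^\varepsilon\big(b/(q_2\cdots q_h)\big)^{1-\varepsilon}$. Integrating over $q_2,\dots,q_h$ shows that the section has volume at most $\varepsilon^{1-h}b^{1-\varepsilon}(a_1\cdots a_h)^\varepsilon$. By Hölder's inequality,
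$$\mu^h(U_h)\le\varepsilon^{1-h}S_h(K)^{1-\varepsilon}S_1(K)^{h\varepsilon}\le\varepsilon^{1-h}S^{1+(h-1)\varepsilon}.$$
For $\varepsilon=1/(1+\ln S)$ this is at most $S\,(e(1+\ln S))^{h-1}$. The lemma follows because $(h-1)\rho=j-\rho$. ∎

We can now answer the first question.

**Theorem 4.** *Let $d,n\ge1$, $j=\lceil d/2\rceil$ and $\rho=\max\{1,j/n\}$.*

*(a) There are regular $d$-dimensional families on finite alphabets with $R_n$ arbitrarily large and*
$$B_n\ge\rho R_n-C_d .$$

*(b) Every regular $d$-dimensional family with $R_n<\infty$ satisfies*
$$B_n\le\rho R_n+(j-\rho)\ln(1+R_n)+C_d .$$

*Proof.* Part (a) is proved in Section III. For (b), put $b=\max\{1,\lfloor n/j\rfloor\}$ and $k=\min\{n,j\}$. Then $bk\le n$, $n/b\le2j$ and $\rho=j/k$.

We apply Lemmas 2 and 3, with $F=\mathbb R^{d+1}$, to the family of sums of $b$ observations. That family has cumulant generating function $bA$, parameter space $\Theta$ and convex support $b\,\mathcal C$. Its divergence at $(bx,\theta)$ is $bD(x,\theta)$, and its integral $S_k(\Theta)$ equals $e^{R_{bk}}\le e^{R_n}$.

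For $T\subseteq\Theta$ let $\pi(T)$ be the expected number of extreme points $\xi=(\theta,c)$ of $P$ with $\theta\in T$ and $v(\xi)\le\kappa$. Since $\lfloor(d+1)/2\rfloor=j$, Lemma 3 gives
$$\ln\pi(\Theta)\le\rho R_n+(j-\rho)\ln(1+R_n)+C_d .$$
In Lemma 2 we may choose $c_0$ with $v(\xi_0)=1/4$. This proves (1) for the original family with $\Delta=b^{-1}\ln(4\kappa)$. Since $n\Delta\le2j\ln(4\kappa)$, Lemma 1 with $m=0$ completes the proof. ∎

The logarithmic term vanishes when $n=1$ and when $d\le2$. Part (b) for $d\le2$ and part (a) for $n=1$ give the following dichotomy.

**Corollary 5.** *The difference $B_n-R_n$ is bounded over all $n$ and all regular $d$-dimensional families with $R_n<\infty$ if and only if $d\le2$.*

For the second question, the initial data single out a family of parallel hyperplanes. We can work inside these, and the exponent drops from $\lceil d/2\rceil$ to $\lfloor d/2\rfloor$.

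**Theorem 6.** *Let $d,k,m\ge1$, $j=\lfloor d/2\rfloor$ and $\rho=\max\{1,j/k\}$.*

*(a) If $k<j$, there is a regular $d$-dimensional family with bounded $\Theta$ and smooth positive Lebesgue densities that has the following properties. For every $x^m$ we have $R_k(x^m)<\infty$. For every $m'<\rho m$ and every $x^{m'}$ we have $B_k(x^{m'})=\infty$, and Jeffreys' posterior given $x^{m'}$ is improper.*

*(b) In a regular $d$-dimensional family, suppose that $R_k(x^m)<\infty$ for a sequence with average $a$. Then there is a single prior that has a proper posterior, and finite regret for any number of future symbols, after every sequence of length $m'>\rho m$ with average $a$. If $\Theta$ is bounded, this holds after every sequence of length $m'>\rho m$.*

*Proof.* Part (a) is proved in Section IV. For (b), note that $mA^*(a)\le R_k(x^m)<\infty$. Put $u(\theta)=D(a,\theta)$. The likelihood $p_\theta(x^m)$ is proportional to $e^{-mu(\theta)}$, so
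$$S_k(\{u\le s\})=O(e^{ms}).\tag{3}$$

For $r=1,2,\dots$ let $F_r$ be the hyperplane $c=\theta\cdot a-A^*(a)+r$. On $F_r$ we have $v(\xi)=e^{u(\theta)-r}$. Form $P$ with $F=F_r$, and let $\pi_r(T)$ be the expected number of its extreme points with $\theta\in T$ and $1/(4e)\le v(\xi)\le\kappa$. Our prior is $\pi=\sum_r\pi_r$.

Given $x\in\operatorname{int}\mathcal C$, take $r=\lceil u(\hat\theta(x))+\ln4\rceil$. The point $\xi_0\in F_r$ above $\hat\theta(x)$ has $1/(4e)\le v(\xi_0)\le1/4$. Lemma 2 now gives (1) with $\Delta=\ln(4e\kappa)$.

The measure $\pi_r$ is concentrated on $\{r-\ln(4e)\le u\le r+\ln\kappa\}$. By Lemma 3 and (3) its mass is $O(r^je^{\rho mr})$. Therefore
$$\int e^{-m'u}\,d\pi<\infty\quad\text{for all }m'>\rho m .$$
A sequence of length $m'$ with average $a'$ has likelihood proportional to $e^{-m'u(\theta)}e^{m'\theta\cdot(a'-a)}$. The second factor is bounded if $a'=a$ or if $\Theta$ is bounded. In both cases Lemma 1 applies. ∎

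For example, in dimension four the one-step CNML predictor may be defined after $m$ observations, while no prior has finite regret before $2m$ observations. In a regular family of dimension at most three with bounded $\Theta$, one additional observation always suffices.

**Remark 7.** The theorems determine the factor $\rho$ in both problems. They do not decide whether the logarithmic term in Theorem 4(b) is needed, or what happens when $m'=\rho m$ in Theorem 6.

## III. The moment curve family

Here we prove Theorem 4(a). The alphabet has a few heavy letters, which determine the minimax regret, and many light letters, each of which needs its own share of the prior. The light letters correspond to facets of a cyclic polytope, chosen by Gale's evenness condition [17].

Let $j=\lceil d/2\rceil$, $N\ge2$ and $V=2jN$. Divide $\{1,\dots,V\}$ into $j$ runs of $2N$ consecutive integers, and divide each run into $N$ pairs of neighbours. Form a set $I$ by taking one pair from each run, together with the number $0$ if $d$ is even. There are $N^j$ such sets, each with $d+1$ elements. For each of them the monic polynomial
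$$Q_I(t)=\prod_{s\in I}(t-s)$$
is non-negative on $\{0,\dots,V\}$.

Put $L=2(d+1)\ln((V+2)N^j)$. The measure $\lambda$ is the sum of the following point masses.

- For $t=0,\dots,V$, the *heavy letter* $x_t=(t,t^2,\dots,t^d)$ has mass $\lambda_t=\exp(-Lt^{d+1})$.
- For each $I$, the *light letter* $y_I=\frac1{d+1}\sum_{t\in I}x_t$ has mass $N^{-j}\prod_{t\in I}\lambda_t^{1/(d+1)}$.

The family is $d$-dimensional with $\Theta=\mathbb R^d$. Write
$$w_t(\theta)=\lambda_tp_\theta(x_t),\qquad g_I(\theta)=\prod_{t\in I}w_t(\theta)^{1/(d+1)} .$$
The light letter $y_I$ contributes probability $N^{-j}g_I(\theta)$, so
$$\sum_tw_t(\theta)+N^{-j}\sum_Ig_I(\theta)=1.\tag{4}$$
All $w_t$ and $g_I$ are at most $1$. Hence $e^{R_1}\le V+2\le4jN$, and
$$R_n\le n\ln(4jN).\tag{5}$$

For every $\theta$, the function $t\mapsto\ln w_t(\theta)$ is a polynomial of degree $d+1$ with leading coefficient $-L$. Given $I$, we can choose $\theta$ so that this polynomial is $-LQ_I$ plus a constant. Then the $w_t$ with $t\in I$ are equal, and no other $w_t$ or $g_{I'}$ exceeds them. By (4),
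$$\sup_\theta g_I(\theta)\ge\frac1{V+2}.\tag{6}$$

No parameter fits two light letters at once. If $I\ne I'$, then $I\cup I'$ contains $d+2$ distinct integers. The divided difference of $\ln w_t(\theta)$ at these integers equals $-L$. Its coefficients are reciprocals of non-zero integers, so $\sum_{t\in I\cup I'}|\ln w_t(\theta)|\ge L$. Since all $w_t\le1$,
$$g_I(\theta)g_{I'}(\theta)\le e^{-L/(d+1)}=\frac{N^{-2j}}{(V+2)^2}.\tag{7}$$

Let
$$r_I(\theta)=\frac{p_\theta(y_I)}{\sup_{\theta'}p_{\theta'}(y_I)}=\frac{g_I(\theta)}{\sup_{\theta'}g_I(\theta')}\le1 .$$
By (6) and (7), $r_I(\theta)r_{I'}(\theta)\le N^{-2j}$ for $I\ne I'$. So for each $\theta$ all but the largest of the $r_I(\theta)$ are at most $N^{-j}$, and $\sum_Ir_I(\theta)^n\le2$.

For any probability measure $W$ there is thus an $I$ with $\int r_I^n\,dW\le2N^{-j}$. On the sequence that repeats $y_I$ $n$ times, the mixture has regret at least $j\ln N-\ln2$. With (5) we get
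$$B_n\ge j\ln N-\ln2\ge\frac jnR_n-j\ln(4j)-\ln2 .$$
Together with $B_n\ge R_n$ this is the inequality in Theorem 4(a). As $N\to\infty$ we have $B_n\to\infty$, and then $R_n\to\infty$ by Theorem 4(b). ∎

## IV. The noisy variance-Gamma family

Here we prove Theorem 6(a). An observation consists of a signal in one of several subspaces plus Gaussian noise. CNML pays for the directions of $k$ signals, whereas a prior must provide for a direction in every plane at once.

Let $j=\lfloor d/2\rfloor>k$. Choose $\beta>k/(2m)$ so close to $k/(2m)$ that
$$m'\beta<j/2\quad\text{for all integers }m'<jm/k.\tag{8}$$
Write $\mathbb R^d$ as the orthogonal sum of $j$ planes and, if $d$ is odd, one line. Let $\theta_i$ denote the component of $\theta$ in the $i$th summand.

Take independent random variables $G$, $G_i$ and $\Gamma$. Here $G$ is standard Gaussian in $\mathbb R^d$, $G_i$ is standard Gaussian in the $i$th summand, and $\Gamma$ is Gamma distributed with shape $\beta$ and rate $1$. Let $\lambda$ be the sum over $i$ of the laws of $G+\sqrt{2\Gamma}\,G_i$. It has a smooth positive density, and
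$$Z(\theta)=e^{|\theta|^2/2}\sum_i\big(1-|\theta_i|^2\big)^{-\beta}.$$
The parameter space $\{\max_i|\theta_i|<1\}$ is open and bounded. With $\delta(\theta)=\min_i(1-|\theta_i|)$ we have
$$Z(\theta)\asymp\delta(\theta)^{-\beta},\qquad p_\theta(x^s)\asymp\delta(\theta)^{s\beta}\tag{9}$$
for every fixed sequence $x^s$. The constants implied here, and the constants $c,C>0$ below, may depend on the family, on $k$ and on the initial data.

*CNML is defined.* The shells $K_\delta=\{\delta<\delta(\theta)\le2\delta\}$ with $\delta=\frac12,\frac14,\dots$ cover $\Theta$. The disc of radius $1-\delta$ lies in a regular polygon with $O(\delta^{-1/2})$ vertices $\eta$ of norm $1-\delta/2$. On the line two such points suffice. For $g\in\mathbb R^d$ and $s$ in one of the summands it follows that
$$\sup_{\theta\in K_\delta}e^{\theta\cdot(g+s)}\le e^{\sqrt d\,|g|}\sum_\eta e^{\eta\cdot s}.$$
For $g=G$ and $s=\sqrt{2\Gamma}\,G_i$ the right side has expectation at most $C\delta^{-1/2-\beta}$. Dividing by $Z$ gives $S_1(K_\delta)\le C\delta^{-1/2}$. Since $m\beta>k/2$,
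$$e^{R_k(x^m)}\le C\sum_\delta\delta^{m\beta}S_1(K_\delta)^k\le C\sum_\delta\delta^{m\beta-k/2}<\infty .$$

*Every prior has infinite regret.* Let $\eta$ be a point of the closed unit disc, and let $e$ be a unit vector at angle $\varphi$ to it. Then
$$1-\eta\cdot e=(1-|\eta|)+|\eta|(1-\cos\varphi)\ge\frac{1-|\eta|}2+\frac{1-\cos\varphi}4 .$$
If $e$ is uniform on the circle and $0<\delta<1$, this gives
$$E\exp\Big(-\frac{1-\eta\cdot e}{\delta}\Big)\le C\delta^{1/2}\exp\Big(-\frac{1-|\eta|}{2\delta}\Big).\tag{10}$$

Let $e_1,\dots,e_j$ be independent uniform unit vectors in the $j$ planes, and put $\sigma=e_1+\dots+e_j$. Let all $k$ future symbols equal $\sigma/(k\delta)$. The parameter $(1-\delta)\sigma$ and (9) show that
$$\sup_\theta p_\theta(x^{m'}y^k)\ge c\,\delta^{(m'+k)\beta}e^{j/\delta}.\tag{11}$$
For every $\theta\in\Theta$ we have $Z(\theta)^{-k}\le C(1-|\theta_1|)^{k\beta}$. Applying (10) in each plane gives
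$$E\,p_\theta(y^k)\le C\delta^{j/2}e^{j/\delta}(1-|\theta_1|)^{k\beta}e^{-(1-|\theta_1|)/(2\delta)}\le C\delta^{j/2+k\beta}e^{j/\delta}.$$
This bound is uniform in $\theta$, so it also holds for $E\,q(y^k)$ when $q$ is any mixture. Comparing with (11), some value of $\sigma$ gives regret at least
$$\Big(\frac j2-m'\beta\Big)\ln\frac1\delta-C .$$
By (8) this tends to infinity as $\delta\to0$. Thus $B_k(x^{m'})=\infty$. Since $\Theta$ is bounded, both $q$ and the maximized likelihood are continuous in $y^k$. The conclusion is therefore unchanged if null sets of future sequences are ignored.

*Jeffreys' posterior is improper.* Jeffreys' prior has density $(\det\nabla^2A)^{1/2}$. Put $Z_i=(1-|\theta_i|^2)^{-\beta}$. Differentiating $A$ twice and dropping positive semi-definite terms gives
$$\nabla^2A\succeq\sum_i\frac{Z_i}{\sum_lZ_l}\,\nabla^2\ln Z_i ,$$
where the right side is block diagonal.

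For small $\delta$, consider the set where $\delta<1-|\theta_i|\le2\delta$ for all $i$. On this set the weights $Z_i/\sum_lZ_l$ are bounded below. Each block has a radial eigenvalue of order $\delta^{-2}$, and each planar block also has a tangential eigenvalue of order $\delta^{-1}$. Each summand contributes a factor of order $\delta$ to the volume of the set. Its Jeffreys mass is therefore at least $c\delta^{-j/2}$. By (9) the normalizing integral of the posterior is at least $c\delta^{m'\beta-j/2}$ for all small $\delta$, so it is infinite. ∎

## V. A steep family without good priors

Exact agreement between CNML and Bayesian prediction forces the family to be steep [4, Cor. 5]. One might hope that steepness could replace regularity in our upper bounds. This fails already in the plane.

Let $\lambda$ have density $|x|^{-9/4}e^{-|x|}$ on $\{x\in\mathbb R^2:|x|\ge1\}$. Then $\Theta$ is the closed unit disc, and $Z$ is bounded above and away from zero on it. For $|\theta|=1$ the average of $e^{\theta\cdot x-|x|}$ over the circle of radius $r$ has order $r^{-1/2}$. Hence $E_\theta|X|$ diverges like $\int_1^\infty r^{-3/4}\,dr$, and the family is steep.

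Since $\sup_\theta p_\theta(x)\le Ce^{|x|}$, we have $R_1<\infty$. It follows that $R_k(x^m)<\infty$ for all $m\ge0$, all $k\ge1$ and all initial data.

Let all $k$ future symbols equal $\sigma/(k\delta)$, where $\sigma$ is a uniform unit vector and $\delta<1/k$. The parameter $\theta=\sigma$ shows that the maximized likelihood is at least $ce^{1/\delta}$. By (10) every mixture has expected density at most $C\delta^{1/2}e^{1/\delta}$ at this sequence. Letting $\delta\to0$ gives $B_k(x^m)=\infty$. In this family CNML is always defined, but no amount of initial data gives any prior finite regret.

## References

[1] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[2] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[3] J. Rissanen and T. Roos, "Conditional NML universal models," in *Information Theory and Applications Workshop*, 2007.

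[4] P. Harremoës, "Statistical inference and exact saddle point approximations," arXiv:1805.02234, 2018.

[5] P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati and W. Kotłowski, "Horizon-independent optimal prediction with log-loss in exponential families," arXiv:1305.4324, 2013.

[6] J. Takeuchi and A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," arXiv:2406.17929, 2024.

[7] A. Barron, T. Roos and K. Watanabe, "Bayesian properties of normalized maximum likelihood and its fast computation," arXiv:1401.7116, 2014.

[8] P. Grünwald and P. Harremoës, "Regret and Jeffreys integrals in exp. families," arXiv:0903.5399, 2009.

[9] D. Ryabko, "Things Bayes can't do," arXiv:1610.08239, 2016.

[10] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.

[11] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

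[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[14] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[15] R. Seidel, "The upper bound theorem for polytopes: an easy proof of its asymptotic version," *Comput. Geom.*, vol. 5, 1995.

[16] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[17] D. Gale, "Neighborly and cyclic polytopes," in *Proc. Sympos. Pure Math.*, vol. 7, 1963.
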